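\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{assu}[theo]{Assumption}
\newtheorem{rema}[theo]{Remark}

\title{A Short Proof that Block Coordinate Descent\\ for Neural Networks Finds Global Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Akiyama's global convergence theorem for block coordinate descent (BCD) on deep networks with strictly increasing activations.
The proof consists of one contraction lemma and one induction, which shows that the movement of every block decays at the geometric rate of the output residual.
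The target accuracy $\epsilon$ plays no role in the argument.
As a result, inner loops of fixed length suffice, and the number of gradient steps improves from $O(\log^2(1/\epsilon))$ to $O(\log(1/\epsilon))$.
The algorithm and the assumptions on the data, activation, width and depth are unchanged.
Five expressions in the published step sizes and loop lengths do have to be corrected: the statement is false as printed, and we give a counterexample for each of them.
\end{abstract}

\section{Introduction}

Training a deep network is a non-convex problem, and most proofs that a training method reaches zero loss require a wide hidden layer.
Block coordinate descent (BCD) offers another route.
It treats the hidden representations as free variables, so that training splits into subproblems that involve one layer each.

Akiyama \cite[Theorem~5.1]{akiyama} used this splitting to obtain a guarantee for every width and depth.
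If the inputs are linearly independent and the slopes of the activation lie between two positive constants, then a BCD method built from plain gradient steps brings its objective below $\epsilon$ in $O(\log^2(1/\epsilon))$ steps.
The proof, which is the only one we know, uses twelve auxiliary statements.
It solves each hidden subproblem to an accuracy set by $\epsilon$ and carries the resulting errors through a recursion over the layers.
It then needs bounds on the weights and on the representations over the whole run, and the proofs of these two bounds invoke each other.

Most of this work disappears if each hidden subproblem is only asked to reduce its residual by a \emph{fixed factor}.
The output residual decays geometrically, hence so does the movement of the last representation, and each layer passes this decay to the layer below.
The movements are then summable, which bounds the weights and the representations at once.
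Our contributions are the following.
\begin{itemize}
\item We prove linear convergence of the whole BCD objective from one lemma and one induction (Theorem~\ref{theo:main}). All constants are explicit, and only the number of outer iterations depends on $\epsilon$.
\item We deduce the theorem of \cite{akiyama} in its original form, with corrected hyperparameters (Corollary~\ref{coro:eps}).
\item We show that none of the corrections can be omitted (Proposition~\ref{prop:false}). The convergence proof does not use this part.
\end{itemize}

\section{Related Work}

\paragraph{Convergence Guarantees for Layer-wise Training}
Training with auxiliary variables was developed in \cite{carreira}.
The analyses in \cite{zhang,zeng} concern convergence to stationary points, and the recent work \cite{wang} obtains KKT points under orthogonality constraints.
Computing hidden targets by inverting layers is also the principle of target propagation \cite{lee,meulemans}.
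The closest work is \cite{akiyama}.
Besides the algorithm and the result, we take two ideas from it: a small weight step preserves the initial conditioning, and a perturbation grows by a factor of at most $2/\alpha$ per layer, where $\alpha$ is the lower bound on the slope of the activation.
We do not treat its results on generalization or on ReLU networks.

\paragraph{Convergence Guarantees for Gradient Descent}
Our Lemma~\ref{lemm:gd} is a version of the analysis of generalized linear models by Oymak and Soltanolkotabi \cite[Section~4.1]{oymak}.
We include its proof, which also covers non-differentiable activations.
Summing geometrically decaying updates to keep the weights well conditioned is a standard device for gradient descent on wide networks \cite{du,nguyen}.
Here we apply it to the weights and the auxiliary variables together.

\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms.
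The symbol $\preceq$ is the positive semidefinite order, and $\odot$ is the entrywise product.
Scalar functions act entrywise on vectors and matrices.

\subsection{Problem Settings}
The data are pairs $(x_i,y_i)\in\mathbb{R}^{d_{\mathrm{in}}}\times\mathbb{R}$ for $1\le i\le n$.
Let $X\in\mathbb{R}^{n\times d_{\mathrm{in}}}$ have rows $x_i^\top$, and let $y=(y_1,\dots,y_n)$ be a row vector.
The network has depth $L\ge2$ and width $r\ge1$:
\[
f_{\mathrm{NN}}(x)=W_L\sigma\bigl(W_{L-1}\cdots\sigma(W_1x)\cdots\bigr),
\]
where $W_1\in\mathbb{R}^{r\times d_{\mathrm{in}}}$, $W_2,\dots,W_{L-1}\in\mathbb{R}^{r\times r}$ and $W_L\in\mathbb{R}^{1\times r}$.
The two assumptions of \cite{akiyama} are in force throughout.

\begin{assu}[Data]\label{assu:data}
The rows of $X$ are linearly independent, so that $s\coloneqq\lambda_{\min}(XX^\top)^{1/2}>0$.
\end{assu}

\begin{assu}[Activation]\label{assu:act}
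There are constants $0<\alpha<2$ and $\ell\ge\alpha$ such that
\[
\alpha(u-v)\le\sigma(u)-\sigma(v)\le\ell(u-v)\qquad\text{whenever }u\ge v.
\]
\end{assu}

At a point of non-differentiability, $\sigma'$ denotes any number in $[\alpha,\ell]$.
The normalization $\sigma(0)=0$, also imposed in \cite{akiyama}, will not be needed.

\section{Block Coordinate Descent}

In this section, we recall the algorithm of \cite{akiyama} in matrix form.
Put $V_0=X^\top$. For $1\le j\le L-1$, let the columns of $V_j\in\mathbb{R}^{r\times n}$ be the auxiliary variables of layer $j$, one for each sample.
The residuals and the objective are
\[
e_j\coloneqq\|\sigma(W_jV_{j-1})-V_j\|_F\quad(j<L),\qquad
e_L\coloneqq\|W_LV_{L-1}-y\|,\qquad
F(\mathbf W,\mathbf V)\coloneqq e_L^2+\gamma\sum_{j=1}^{L-1}e_j^2,
\]
where $\gamma>0$.
If $F=0$, then $f_{\mathrm{NN}}$ interpolates the data.

\begin{algorithm}[ht]
\caption{Block Coordinate Descent \cite{akiyama}}\label{algo:bcd}
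\For{$k=0,\dots,K-1$}{
  $W_L\gets W_L-\eta_W^{(1)}\nabla_{W_L}e_L^2$\;
  $V_{L-1}\gets V_{L-1}-\eta_V\nabla_{V_{L-1}}e_L^2$\;
  \For{$j=L-1,\dots,2$}{
    $W_j\gets W_j-\gamma\eta_W^{(1)}\nabla_{W_j}e_j^2$\;
    repeat $K_V$ times: $V_{j-1}\gets V_{j-1}-\gamma\eta_V\nabla_{V_{j-1}}e_j^2$\;
  }
  repeat $K_W$ times: $W_1\gets W_1-\gamma\eta_W^{(2)}\nabla_{W_1}e_1^2$\;
}
\end{algorithm}

\paragraph{Initialization:}
The weights are drawn with Gaussian entries, and the singular values of $W_2,\dots,W_L$ are clipped to $[\frac34,\frac54]$.
A forward pass then sets $V_j=\sigma(W_jV_{j-1})$, so that $e_1=\dots=e_{L-1}=0$.
Our results hold for every outcome of the draw.
Let $R$ be the initial value of $e_L^2$.
We assume $R>0$, since otherwise $F=0$ and no variable moves.

\paragraph{Updates of $V$ and $W$:}
Each step of Algorithm~\ref{algo:bcd} uses a single term of $F$, with a positive step size $\eta_V$, $\eta_W^{(1)}$ or $\eta_W^{(2)}$.
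The steps on $V_j$ act separately on its columns, so they coincide with the sample-wise steps in \cite{akiyama}.
If $L=2$, the loop over $j$ is empty and all conditions on $K_V$ below are omitted.

\section{Global Convergence of Block Coordinate Descent}

In this section, we state the convergence theorem and then compare it with the published formulation.

\subsection{Linear Convergence with Inner Loops of Fixed Length}

Writing $V_j^{\mathrm{init}}$ for the initial value of $V_j$, define
\[
\theta\coloneqq\frac35\Bigl(\frac\alpha2\Bigr)^L\Bigl(1-\frac\alpha2\Bigr),\qquad
M\coloneqq\max_{1\le j<L}\|V_j^{\mathrm{init}}\|_F+4\sqrt R\Bigl(\frac2\alpha\Bigr)^L,\qquad
\bar\eta\coloneqq\frac{\eta_V}{50M^2\max\{1,\gamma\ell,\gamma\ell^2\}}.
\]
In the proof, $\theta$ is the factor by which an inner loop reduces its residual, and $M$ bounds the auxiliary variables.

\begin{theo}\label{theo:main}
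Suppose that $\eta_W^{(1)}\le\bar\eta$, that
\begin{equation}\label{eq:steps}
\eta_V\le\frac25\min\Bigl\{1,\frac1{\gamma\ell^2}\Bigr\},\qquad
\eta_W^{(2)}\le\frac1{\gamma(\ell^2\|X\|_{op}^2+\alpha^2s^2)},
\end{equation}
and that
\begin{equation}\label{eq:loops}
K_V\ge\frac1{\gamma\alpha^2\eta_V}\log\frac{2\ell}{\alpha\theta},\qquad
K_W\ge\frac1{2\gamma\alpha^2s^2\eta_W^{(2)}}\log\frac{\ell\|X\|_{op}}{\alpha s\theta}.
\end{equation}
Then, for every $K\ge1$, the output of Algorithm~\ref{algo:bcd} satisfies
\[
F(\mathbf W,\mathbf V)\le2R\,(1-\eta_V)^{2K}.
\]
\end{theo}

Appendix~\ref{sec:proof} contains the proof.
None of the hypotheses involves a target accuracy.
Hence the $O(K(LK_V+K_W))$ block gradient steps needed for $F\le\epsilon$ amount to $O(\log(1/\epsilon))$ when the other parameters are fixed.

The proof assigns to every update a bound on its length, proportional to $(1-\eta_V)^k$.
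While these bounds hold, their sums keep every subproblem well conditioned, and good conditioning gives the bound for the next update.
This one step replaces the regularity lemmas \cite[Lemmas~D.4 and~D.6]{akiyama}, the recursion for the $\sqrt\epsilon$ errors, and the division of $\epsilon$ among layers, samples and neurons.

\subsection{Relation to the Published Statement}

The following is \cite[Theorem~5.1]{akiyama} with the corrections listed in Table~\ref{tab:changes}.

\begin{coro}\label{coro:eps}
Let $0<\epsilon<3R$, let $R_{\max}$ be the largest absolute value of an entry of the initial residual $W_LV_{L-1}-y$, and put
\[
C_K\coloneqq\Bigl(\frac2\alpha\Bigr)^L\Bigl(4R_{\max}\eta_V+\frac{2\sqrt\epsilon}{2-\alpha}\Bigr),\qquad
C_V\coloneqq\frac1{\eta_V\bar\eta},\qquad
K\coloneqq\Bigl\lceil\frac2{\eta_V}\log\frac{3R}\epsilon\Bigr\rceil.
\]
Suppose that \eqref{eq:steps} holds, that $\eta_W^{(1)}\le\frac{\eta_V^{-1}}{8\sqrt rC_VK}(\frac\alpha2)^L$, and that
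\begin{align*}
K_V&\ge\frac1{2\gamma\alpha^2\eta_V}\log\frac{48\max\{\gamma,\frac14\}\ell^2(L-2)rnC_K^2}{\alpha^2\epsilon},\\
K_W&\ge\frac1{4\gamma s^2\alpha^2\eta_W^{(2)}}\log\frac{3\ell^2\max_i\|x_i\|^2\,rnC_K^2}{\alpha^2s^2\epsilon}.
\end{align*}
Then the output of Algorithm~\ref{algo:bcd} satisfies $F(\mathbf W,\mathbf V)\le\epsilon$.
\end{coro}

For $\epsilon\ge3R$, the formula for $K$ prescribes no iteration, and $F=R\le\epsilon$ already.
The constant $C_V$ of \cite[Lemma~D.6]{akiyama} depends on both $\eta_V$ and $\epsilon$, whereas ours does not depend on $\epsilon$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & Quantity & Printed in \cite{akiyama} & Corollary~\ref{coro:eps}\\
\midrule
(a) & bound on $\eta_W^{(2)}$ & $1/(\gamma\ell^4\max_i\|x_i\|^2)$ & $1/(\gamma(\ell^2\|X\|_{op}^2+\alpha^2s^2))$\\[2pt]
(b) & bound on $\eta_V$ & $\alpha/(16\gamma\ell^4)$ & $\frac25\min\{1,1/(\gamma\ell^2)\}$\\[2pt]
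(c) & prefactor of $K_W$ & $1/(4\gamma s\alpha^2\eta_W^{(2)})$ & $1/(4\gamma s^2\alpha^2\eta_W^{(2)})$\\[2pt]
(d) & prefactor of $K_V$ & $1/(\gamma\alpha\ell\eta_V)$ & $1/(2\gamma\alpha^2\eta_V)$\\[2pt]
(e) & factor in the logarithm of $K_V$ & $\gamma$ & $\max\{\gamma,\frac14\}$\\
\bottomrule
\end{tabular}
\caption{All changes to the published hyperparameters.}\label{tab:changes}
\end{table}

\begin{prop}\label{prop:false}
Theorem~5.1 of \cite{akiyama} is false as printed.
Moreover, if any one entry of Table~\ref{tab:changes} is restored to its printed value, then Corollary~\ref{coro:eps} fails, however $C_V>0$ is chosen.
\end{prop}

The counterexamples are in Appendix~\ref{sec:counter}.

\begin{rema}
The powers $s^2$ and $\alpha^2$ in (c) and (d) already appear in the appendix of \cite{akiyama}.
If $\gamma\ge\frac14$ and $\ell\ge1$, then (b) enlarges the printed range and (e) changes nothing.
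If also $\ell\le2\alpha$ and $s\ge1$, the printed loop lengths satisfy Corollary~\ref{coro:eps}.
In that case the published statement holds verbatim once $\eta_W^{(2)}$ obeys \eqref{eq:steps}.
\end{rema}

\section{Conclusion}
Global convergence of BCD follows from a contraction estimate for one layer and a summable bound on the movement of each block.
This argument recovers the theorem of \cite{akiyama}, after necessary corrections to its hyperparameters.
It also shows that the inner loops need not grow as the target accuracy shrinks.

\appendix

\section{Proof of Theorem~\ref{theo:main}}\label{sec:proof}

\subsection{Analysis of an Inner Loop in a General Form}

Both kinds of inner loop are instances of the following lemma (cf.\ \cite{oymak}).

\begin{lemm}\label{lemm:gd}
Let $\mu^2I\preceq AA^\top\preceq\nu^2I$ with $0<\mu\le\nu$, and let $e(Z)=\|\sigma(AZ)-T\|_F$ for a fixed matrix $T$.
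Let $Z_{t+1}=Z_t-h\nabla e^2(Z_t)$, where $0<h\le1/(\ell^2\nu^2+\alpha^2\mu^2)$.
If $N\ge\frac1{2h\alpha^2\mu^2}\log\frac{\ell\nu}{\alpha\mu\theta}$, then
\[
e(Z_N)\le\theta\,e(Z_0),\qquad
\|Z_N-Z_0\|_F\le\Bigl(1+\frac{\theta\mu}\nu\Bigr)\frac{e(Z_0)}{\alpha\mu}.
\]
\end{lemm}

\begin{proof}
The columns evolve independently, so by summing squares it suffices to treat vectors $Z$ and $T$.
Since $\sigma$ is a bijection and $A$ has full row rank, there is $Z^*\in Z_0+S$ with $\sigma(AZ^*)=T$, where $S$ is the range of $A^\top$.
Put $u_t=Z_t-Z^*$.
Assumption~\ref{assu:act} gives $\sigma(AZ_t)-T=\Xi_tAu_t$ for a diagonal matrix $\Xi_t$ with diagonal entries in $[\alpha,\ell]$.
With $D_t=\mathrm{diag}(\sigma'(AZ_t))$, the iteration becomes
\[
u_{t+1}=(I-2hA^\top D_t\Xi_tA)\,u_t.
\]
The matrix $A^\top D_t\Xi_tA$ is symmetric and maps $S$ into $S$, where its eigenvalues lie in $[\alpha^2\mu^2,\ell^2\nu^2]$.
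Thus $u_t\in S$ for all $t$, and the bound on $h$ gives $\|u_{t+1}\|\le(1-2h\alpha^2\mu^2)\|u_t\|$.
Hence $\|u_N\|\le\frac{\alpha\mu\theta}{\ell\nu}\|u_0\|$.
Both claims now follow from $\alpha\mu\|u_t\|\le e(Z_t)\le\ell\nu\|u_t\|$ and $\|Z_N-Z_0\|\le\|u_0\|+\|u_N\|$.
\end{proof}

\subsection{Block-wise Induction}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Write $\eta=\eta_W^{(1)}$, $\tau=\alpha/2<1$ and $\rho=1-\eta_V\ge\frac35$.
Since $\tau^2(1-\tau)\le\frac4{27}$, we have $\theta\le\frac1{10}$.
For $1\le j<L$, set
\[
b_{j,k}\coloneqq4\eta_V\sqrt R\,\tau^{j+1-L}\rho^k\le M\rho^k.
\]
We count a whole inner loop as one update, and write $\Delta$ for the change that an update makes.
We claim that the updates of iteration $k$ satisfy
\begin{equation}\label{eq:move}
\|\Delta W_j\|_F\le\tfrac1{25}\eta_V\rho^k\quad(2\le j\le L),\qquad
\|\Delta V_j\|_F\le\tfrac34b_{j,k}\quad(1\le j<L),
\end{equation}
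and that the iteration ends with
\begin{equation}\label{eq:res}
e_L\le\sqrt R\,\rho^{k+1},\qquad e_j\le\theta b_{j,k}\quad(1\le j<L).
\end{equation}

We use induction over the updates in the order of execution.
Suppose that all updates so far satisfy \eqref{eq:move}.
Because $\sum_{k\ge0}\eta_V\rho^k=1$, each $W_j$ with $j\ge2$ has moved by at most $\frac1{25}$ in total, and each $V_j$ by at most $3\sqrt R\,\tau^{-L}$.
As $[\frac34-\frac1{25},\frac54+\frac1{25}]\subset[\frac1{\sqrt2},\sqrt2]$, the current variables satisfy
\begin{equation}\label{eq:reg}
\tfrac12I\preceq W_jW_j^\top\preceq2I\quad(2\le j\le L),\qquad\|V_j\|_F\le M\quad(1\le j<L).
\end{equation}
We may therefore use \eqref{eq:reg} at the start of the next update.
Moreover, iteration $k$ starts with $e_L\le\sqrt R\rho^k$ and $e_j\le(\theta/\rho)b_{j,k}\le\frac16b_{j,k}$ for $j<L$.
This follows from \eqref{eq:res} for iteration $k-1$, or from the initialization if $k=0$.

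\medskip\noindent\textbf{(I) The output layer.}
Let $E=W_LV_{L-1}-y$.
The step $\Delta W_L=-2\eta EV_{L-1}^\top$ has norm at most $2\eta M\sqrt R\rho^k\le2\eta M^2\rho^k\le\frac1{25}\eta_V\rho^k$.
It replaces $E$ by $E(I-2\eta V_{L-1}^\top V_{L-1})$, which does not increase $e_L$ because $\eta M^2\le1$.
The next step, $\Delta V_{L-1}=-2\eta_VW_L^\top E$, has norm at most $2\sqrt2\,\eta_V\sqrt R\rho^k\le\frac34b_{L-1,k}$.
It multiplies $E$ by
\[
1-2\eta_VW_LW_L^\top\in[1-4\eta_V,\,1-\eta_V]\subset[-\rho,\rho],
\]
where we used $\eta_V\le\frac25$. Thus $e_L\le\sqrt R\rho^{k+1}$.

\medskip\noindent\textbf{(II) The hidden layers.}
Take $j=L-1,\dots,1$ in turn, and write $b=b_{j,k}$.
Of the three variables in $e_j$, only $V_j$ has moved so far in this iteration.
Hence $e_j\le\frac16b+\frac34b=\frac{11}{12}b$.

If $j\ge2$, the weight step is
$\Delta W_j=-2\gamma\eta\,[\sigma'(W_jV_{j-1})\odot(\sigma(W_jV_{j-1})-V_j)]V_{j-1}^\top$, so
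\[
\|\Delta W_j\|_F\le2\gamma\eta\ell Mb\le2\gamma\eta\ell M^2\rho^k\le\tfrac1{25}\eta_V\rho^k.
\]
It increases $e_j$ by at most $\ell M\|\Delta W_j\|_F\le2\gamma\eta\ell^2M^2b\le\frac1{12}b$.
The inner loop on $V_{j-1}$ therefore starts with $e_j\le b$.
By \eqref{eq:steps}, \eqref{eq:loops} and \eqref{eq:reg}, Lemma~\ref{lemm:gd} applies with $(A,Z,T)=(W_j,V_{j-1},V_j)$ and $(\mu,\nu,h)=(\frac1{\sqrt2},\sqrt2,\gamma\eta_V)$.
It gives $e_j\le\theta b$ and
\[
\|\Delta V_{j-1}\|_F\le\frac{21}{20}\cdot\frac{\sqrt2\,b}\alpha\le\frac{3b}{2\alpha}=\frac34b_{j-1,k}.
\]
If $j=1$, the lemma applies with $(A,Z,T)=(X,W_1^\top,V_1^\top)$ and $(\mu,\nu,h)=(s,\|X\|_{op},\gamma\eta_W^{(2)})$, and gives $e_1\le\theta b$.

Once a layer has been treated, the remaining updates of the iteration do not change its residual.
This proves \eqref{eq:move} and \eqref{eq:res}.

\medskip\noindent\textbf{(III) Summing the residuals.}
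We have $\theta/\rho\le\tau^L(1-\tau)$, and \eqref{eq:steps} gives $\sqrt\gamma\,\eta_V\le\frac2{5\ell}\le\frac1{5\tau}$.
So \eqref{eq:res} with $k=K-1$ yields
\[
\sqrt\gamma\,e_j\le4\sqrt\gamma\,\eta_V(1-\tau)\tau^{j+1}\sqrt R\,\rho^K\le(1-\tau)\tau^j\sqrt R\,\rho^K\qquad(j<L).
\]
The numbers $(1-\tau)\tau^j$ sum to at most $1$, and so do their squares.
Together with $e_L^2\le R\rho^{2K}$, this gives $F\le2R\rho^{2K}$.
\end{proof}

\subsection{Proof of Corollary~\ref{coro:eps}}

\begin{proof}
Since $K\ge1$, we have $\eta_W^{(1)}\le1/(\eta_VC_V)=\bar\eta$.
Dropping the first summand of $C_K$ gives $C_K\ge\frac{3\sqrt\epsilon}{5\theta}$, so $3C_K^2/\epsilon\ge\theta^{-2}$.
Also $n\max_i\|x_i\|^2\ge\|X\|_{op}^2$.
The arguments of the logarithms in $K_V$ and $K_W$ are therefore at least $(\frac{2\ell}{\alpha\theta})^2$ and $(\frac{\ell\|X\|_{op}}{\alpha s\theta})^2$, respectively, and \eqref{eq:loops} holds.
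Theorem~\ref{theo:main} gives $F\le2R\exp(-2\eta_VK)\le2R(\frac\epsilon{3R})^4\le\epsilon$.
\end{proof}

\section{Proof of Proposition~\ref{prop:false}}\label{sec:counter}

\begin{proof}
All examples have $n=r=d_{\mathrm{in}}=1$ and $y=-1$.
Unless stated otherwise,
\[
\sigma(u)=u,\qquad\alpha=\ell=\gamma=x_1=1,\qquad L=2,\qquad\eta_V=\tfrac1{16},\qquad\eta_W^{(2)}=\tfrac12.
\]
Fix an initialization with $W_1<0$, $W_2,\dots,W_L\in[\frac34,\frac54]$ and $R>0$; this event has positive probability.
Each example uses the printed value in the corresponding row of Table~\ref{tab:changes}, and works with either value in the other rows.
Loop lengths are the stated expressions rounded up, as in \cite{akiyama}.

It suffices to show that the output satisfies $G\coloneqq e_L^2+\gamma e_{L-1}^2>\epsilon$ when $\eta_W^{(1)}=0$.
Indeed, the numbers of steps do not depend on $\eta_W^{(1)}$, and in each example the steps that determine $G$ evaluate $\sigma$ only in the interior of a linear piece.
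By continuity, $F\ge G>\epsilon$ for all sufficiently small $\eta_W^{(1)}>0$, which rules out every $C_V$.
With $p=\sigma(W_{L-1}V_{L-2})$, we have $|W_Lp+1|\le e_L+\frac54e_{L-1}$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lower}
G\ge\frac{\gamma\,(W_Lp+1)^2}{\gamma+25/16}.
\end{equation}
Initially $(W_Lp+1)^2=R$.

\medskip\noindent\textbf{(a)}
Take $\eta_W^{(2)}=1$.
The inner step is the reflection $W_1\gets2V_1-W_1$.
As $\epsilon\to0$, the length $K_W$ takes every sufficiently large integer value, so we can choose $\epsilon<R/3$ with $K_W$ even.
Every inner loop then returns $W_1$ to its initial value, and \eqref{eq:lower} gives $G\ge\frac{16}{41}R>\epsilon$.

\medskip\noindent\textbf{(b)}
Take $\gamma=\frac1{32}$, $\eta_V=2$ and $\epsilon=R/2$.
Each iteration multiplies $e_L$ by $|1-4W_2^2|\ge\frac54$, so $G\ge R>\epsilon$.

\medskip\noindent\textbf{(c)}
Take $\epsilon=\frac14$ and $x_1=s\to0$.
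Then $R\to1$, $K=O(1)$ and $K_W=O(1/s)$.
The variable $V_1$ stays between its initial value and $-1/W_2$.
The inner step is $p\gets p-s^2(p-V_1)$, and initially $p=O(s)$.
Hence $p=O(s)$ throughout, and \eqref{eq:lower} gives $G\ge\frac{16}{41}-o(1)>\epsilon$ for small $s$.

\medskip\noindent\textbf{(d)}
Take $L=3$, $\sigma(u)=\max\{u,\alpha u\}$, $\gamma=\alpha\to0$ and $\epsilon=\alpha/4$.
Then $R\to1$, $K=O(\log\frac1\alpha)$ and $K_V=O(\alpha^{-2}\log\frac1\alpha)$.
The variable $V_2$ stays between its negative initial value and $-1/W_3$.
While $p<0$, the inner step on $V_1$ acts by $p\gets p-\frac18\alpha^3W_2^2(p-V_2)$, so $p$ remains negative and bounded.
Initially $p=O(\alpha^2)$, and hence $p=O(\alpha\log^2\frac1\alpha)$ throughout.
Now \eqref{eq:lower} gives $G\ge(\frac{16}{25}-o(1))\alpha>\epsilon$ for small $\alpha$.

\medskip\noindent\textbf{(e)}
Take $L=3$, $\gamma=10^{-5}$, $\epsilon=\gamma R/4$ and $\eta_V\to0$.
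Then $C_K^2/\epsilon\to256$, and the argument of the logarithm in $K_V$ tends to $48\cdot256\,\gamma<1$.
For small $\eta_V$ the loop on $V_1$ is therefore empty, and $p$ never changes.
By \eqref{eq:lower}, $G\ge\gamma R/2>\epsilon$.
\end{proof}

\end{document}
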